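\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{On the number of Sinkhorn iterations required by\\ regularized Wasserstein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational price of entropic regularization when mixture proportions are estimated by optimal transport. Bigot, Freulon, Hejblum and Leclaire showed that, with $n$ observations in dimension $d$, about $n^{4/d}$ Sinkhorn iterations suffice to reach an excess risk of about $n^{-2/d}$. We prove that this many iterations are necessary. For a fixed regularization parameter, the approximation and algorithm terms of their bound are both attained, and the best trade-off after $\ell$ iterations is of order $\sqrt{\log(\ell)/\ell}$. Our main result is that lowering the parameter along the iterations, a technique known as $\varepsilon$-scaling or annealing, gains at most the logarithm. For $d\ge6$, every non-increasing schedule has a worst-case excess risk of order at least $\ell^{-1/2}$. The proof rests on a transport problem with quadratic cost in $\R^4$, made of two clusters joined by a light fractal curve. On this problem, every such schedule needs order $\varepsilon^{-2}$ iterations to produce an $\varepsilon$-optimal dual potential.
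\end{abstract}

\section{Introduction}

A Wasserstein estimator fits a parametric family to data by minimizing an optimal transport (OT) cost. In practice, this cost is given an entropy penalty of weight $\lambda$ and is evaluated by finitely many iterations of the Sinkhorn algorithm \cite{Cuturi}. A small $\lambda$ reduces the bias but slows the algorithm down. The usual remedy, called $\varepsilon$-scaling or annealing, is to start from a large $\lambda$ and to lower it along the iterations \cite{KY,Schmitzer}. In this paper we determine, up to a logarithmic factor, how many iterations a given statistical accuracy requires, with or without this remedy.

\subsection{The iteration budget in proportions estimation}

Let $\mu_1,\dots,\mu_K$ and $\nu$ be probability measures on the unit ball of $\R^d$, $d\ge5$, each observed through $n$ independent samples. For $\theta$ in the simplex $\Sigma_K$, write $\mu_\theta=\sum_k\theta_k\mu_k$. The goal is to minimize the quadratic OT cost $W_0(\mu_\theta,\nu)$. Motivated by flow cytometry, Bigot, Freulon, Hejblum and Leclaire \cite{BFHL} minimize instead the output of $\ell$ Sinkhorn iterations run on the empirical measures. For small $\lambda$, their Theorem~3.1 bounds the expected excess risk by a multiple of
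\begin{equation}\label{eq:BFHL}
n^{-2/d}+\lambda\log(1/\lambda)+\frac1{\lambda\ell},
\end{equation}
and their Corollary~3.1 chooses $\lambda=n^{-2/d}$ and $\ell$ of order $n^{4/d}$.

There are two reasons to hope for a smaller budget. First, \eqref{eq:BFHL} comes from a uniform bound on the error of the loss, whereas the estimator only depends on where the loss is minimal. Second, $1/(\lambda\ell)$ is precisely the term that annealing is meant to remove. We show that neither reason improves the exponent $4/d$.
\begin{itemize}
\item For constant $\lambda$, the last two terms of \eqref{eq:BFHL} are sharp (Theorem~\ref{thm:constant}).
\item For $d\ge6$ and any non-increasing sequence $\lambda_1\ge\dots\ge\lambda_\ell$, the worst-case excess risk is at least of order $\ell^{-1/2}$ (Theorem~\ref{thm:main}).
\item The same lower bound holds for the gradient method implemented in \cite{BFHL}, with or without debiasing, even when the sequence is chosen from the data (Theorem~\ref{thm:gradient}).
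\end{itemize}

\subsection{Related works on the convergence of the Sinkhorn algorithm}

Improving on \cite{AWR}, Dvurechensky, Gasnikov and Kroshnin \cite{DGK} proved that order $\varepsilon^{-2}$ iterations, up to a logarithm, give the OT cost within $\varepsilon$. Their analysis, in the form stated in \cite{CRLVP}, supplies the last term of \eqref{eq:BFHL}. Exponential rates with polynomial dependence on $\lambda$ hold when one marginal has a regular density on a convex set \cite{CDV}. Other first-order methods need only about $\varepsilon^{-1}$ iterations \cite{JST}, so our lower bounds are specific to the Sinkhorn algorithm.

Several lower bounds are known for a fixed kernel. He \cite{He} constructs matrices on which matrix scaling is slow. Wang \cite{Wang} shows that, for a fixed discrete problem, order $1/\lambda$ iterations are needed as $\lambda\to0$. The slowness of the algorithm on two points with slightly unequal masses is folklore, and we use it in Theorem~\ref{thm:constant}. That example says little about annealing, because early iterations with a large $\lambda$ move the potentials quickly.

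For decreasing parameters, Schmitzer \cite{Schmitzer} explains the efficiency of $\varepsilon$-scaling by an analogy with the auction algorithm. The closest work to ours is by Chizat \cite{Chizat}. He characterizes the concave sequences $(1/\lambda_t)$ for which the transport plans converge. He also shows that the regularization path, which approximates the iterates, suffers from a relaxation error proportional to $1/\lambda_t-1/\lambda_{t-1}$, and this leads to a $t^{-1/2}$ barrier. That term vanishes wherever $\lambda_t$ is held constant, so it does not rule out staircase schedules or schedules tuned to the budget. Our bound applies to the iterates themselves and to all non-increasing schedules. To our knowledge, no such bound was known, even for a general cost.

Our example uses two classical ideas. One is Whitney's observation that a function can be critical along a connected set without being constant on it \cite{Whitney}. The other is Assouad's embedding of an interval, with the square root of its distance, into a Euclidean space \cite{Assouad}.

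\subsection{Organization of the paper}

Section~\ref{sec:background} collects the properties of the Sinkhorn iterations that we need. Section~\ref{sec:results} defines the estimators and states the lower bounds. Section~\ref{sec:curve} presents the transport problem behind them, and Section~\ref{sec:conclusion} discusses their scope. The theorems are proved in Appendix~\ref{app:main}, and the key proposition on the iterates is proved in Appendix~\ref{app:prop}.

\section{Background on the Sinkhorn algorithm with decreasing regularization}\label{sec:background}

\paragraph{Notations.}
All measures are supported in the unit ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, unless a subscript shows a dependence. We write $\osc g=\sup g-\inf g$, and $\|\sigma\|_1$ for the total variation norm of a signed measure.

\subsection{The semi-dual problem and the iterations}

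For $\lambda\ge0$, let $W_\lambda(\mu,\nu)$ be the minimum of $\int\|x-y\|^2d\pi+\lambda\KL(\pi|\mu\otimes\nu)$ over the couplings $\pi$ of $\mu$ and $\nu$. For $\lambda>0$, the $c$-transform of a bounded function $\psi$ is
\begin{equation}\label{eq:ctransform}
\psi_\nu^{c,\lambda}(x)=-\lambda\log\int e^{(\psi(y)-\|x-y\|^2)/\lambda}d\nu(y)
=\min_Q\Big\{\int\big(\|x-y\|^2-\psi(y)\big)dQ(y)+\lambda\KL(Q|\nu)\Big\},
\end{equation}
where $Q$ ranges over probability measures. For $\lambda=0$, it is the infimum of $\|x-y\|^2-\psi(y)$ over the support of $\nu$. A $c$-transform is non-decreasing in $\lambda$. On the unit ball it is $4$-Lipschitz and has oscillation at most $4$. The semi-dual objective
\[
D_\lambda(\psi)=\int\psi_\nu^{c,\lambda}d\mu+\int\psi\,d\nu
\]
is concave with supremum $W_\lambda(\mu,\nu)$. It satisfies $D_\lambda(0)\ge0$ and $D_\lambda(\psi)\ge D_\lambda(0)-\osc\psi$. If $\mu$ and $\nu$ have the same finite support, taking $Q=\delta_x$ in \eqref{eq:ctransform} gives
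\begin{equation}\label{eq:diagonal}
D_\lambda(\psi)\le\lambda\log\frac1{\min_y\nu(y)}+\int\psi\,d(\nu-\mu).
\end{equation}

\begin{deff}\label{def:sinkhorn}
A schedule of length $\ell$ is a sequence $\Lambda=(\lambda_1\ge\dots\ge\lambda_\ell>0)$. The Sinkhorn iterates for $(\mu,\nu)$ are $\psi_0=0$ and
\[
\varphi_t=(\psi_{t-1})_\nu^{c,\lambda_t},\qquad\psi_t=(\varphi_t)_\mu^{c,\lambda_t}\qquad(1\le t\le\ell).
\]
The output is $W_\Lambda(\mu,\nu)=\int\varphi_\ell\,d\mu+\int\psi_\ell\,d\nu$.
\end{deff}

A constant schedule gives the loss $W_\lambda^{(\ell)}$ of \cite{BFHL}. The plan $e^{(\varphi_t(x)+\psi_{t-1}(y)-\|x-y\|^2)/\lambda_t}\mu\otimes\nu$ has first marginal $\mu$ and second marginal $r_t\nu$, where $r_t=e^{(\psi_{t-1}-\psi_t)/\lambda_t}$. The gradient of $D_{\lambda_t}$ at $\psi_{t-1}$ is therefore $(1-r_t)\nu$. We set
\[
A_t=\int(\psi_t-\psi_{t-1})\,d\nu=\lambda_t\KL(\nu|r_t\nu)\ge0 .
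\]
The same computation for a further update of $\varphi$ shows that
\begin{equation}\label{eq:ascent}
D_{\lambda_t}(\psi_{t-1})+A_t=\int\varphi_t\,d\mu+\int\psi_t\,d\nu\le D_{\lambda_t}(\psi_t).
\end{equation}

We also use Birkhoff's contraction theorem \cite{Birkhoff,FL} in the following form. Suppose that $\nu$ and $\rho$ have the same finite support, on which $\|x-y\|^2\le s$. Then, with oscillations taken on this support,
\begin{equation}\label{eq:birkhoff}
\osc\big(\psi_\nu^{c,\lambda}-\bar\psi_\rho^{c,\lambda}\big)\le\tanh\Big(\frac s{2\lambda}\Big)\Big(\osc(\psi-\bar\psi)+\lambda\osc\log\frac{d\nu}{d\rho}\Big).
\end{equation}

The next lemma adapts the usual distance estimate for gradient ascent to the Sinkhorn update.

\begin{lem}\label{lem:step}
If $\lambda_t\le1$ and $\osc f\le4$, then
\[
\Var_\nu(\psi_t-f)\le\Var_\nu(\psi_{t-1}-f)+2\lambda_t\big(D_{\lambda_t}(\psi_{t-1})-D_{\lambda_t}(f)\big)+26A_t .
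\]
\end{lem}

\begin{proof}
Write $\lambda=\lambda_t$ and $z=\psi_t-\psi_{t-1}$. Let $w$ be $\psi_{t-1}-f$ minus its mean, so that $|w|\le8$. Since $\int e^{-z/\lambda}d\nu=1$ and $\osc z\le8$, we also have $|z|\le8$. Decompose $z=\lambda(1-r_t)+z'$, where $z'=\lambda(e^{-z/\lambda}-1+z/\lambda)$ is non-negative and has integral $A_t$. The inequality $e^{-x}-1+x\ge x^2/(2+|x|)$ gives $z^2\le10z'$. Hence
\[
\Var_\nu(\psi_t-f)\le\int(w+z)^2d\nu\le\int w^2d\nu+2\lambda\int w(1-r_t)\,d\nu+16A_t+10A_t .
\]
By concavity, $\int w(1-r_t)\,d\nu\le D_\lambda(\psi_{t-1})-D_\lambda(f)$.
\end{proof}

\subsection{Lifting the source measure}\label{sec:lift}

In all our examples the target lies in the hyperplane $\R^{d-1}\times\{0\}$. For a measure $\alpha$ on this hyperplane and $h\ge0$, let $\alpha^{[h]}$ be its translate by $\sqrt h$ along the last coordinate. This adds $h$ to the cost between each source point and every target point.

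Consequently, replacing the source $\sum_k\theta_k\alpha_k$ by $\sum_k\theta_k\alpha_k^{[h_k]}$ leaves $\psi_t$ unchanged on the hyperplane and adds $h_k$ to $\varphi_t$ on the $k$-th component. It also adds the same linear function $\sum_k\theta_kh_k$ to $W_0$ and to $W_\Lambda$.

\section{Lower bounds for the expected excess risk}\label{sec:results}

\subsection{Definition of the estimators}

Let $\hat\mu_1,\dots,\hat\mu_K,\hat\nu$ be the empirical measures, and let $\hat\mu_\theta=\sum_k\theta_k\hat\mu_k$. Given a schedule $\Lambda$, let $\hat\theta_\Lambda$ be any measurable minimizer of $\theta\mapsto W_\Lambda(\hat\mu_\theta,\hat\nu)$ over $\Sigma_K$. Its worst-case excess risk is
\[
\cR_n(\Lambda)=\sup\E\Big[W_0(\mu_{\hat\theta_\Lambda},\nu)-\min_{\theta\in\Sigma_K}W_0(\mu_\theta,\nu)\Big].
\]
The supremum is over $K\le3$ and over all $\mu_1,\dots,\mu_K,\nu$ in the unit ball of $\R^d$. When $K=2$, we identify $\theta$ with the weight of the second class.

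The experiments of \cite{BFHL} use a second estimator. Their Algorithm~1 starts from uniform weights and runs a gradient descent, using the last source potential as the gradient. For $K=2$, the derivative in $\theta$ is thus replaced by
\[
G_\Lambda(\theta)=\int\varphi_\ell\,d(\hat\mu_2-\hat\mu_1)
\qquad\text{or}\qquad
G_\Lambda^S(\theta)=G_\Lambda(\theta)-\int\frac{\varphi_\ell'+\psi_\ell'}2\,d(\hat\mu_2-\hat\mu_1).
\]
Here $\varphi_\ell$ is computed for $(\hat\mu_\theta,\hat\nu)$, and $\varphi'_\ell,\psi'_\ell$ are computed for $(\hat\mu_\theta,\hat\mu_\theta)$. The second formula is the debiased version, associated with the Sinkhorn divergence \cite{Feydy}.

\subsection{Main results}

We consider the regime where computation, rather than the sample size, is the limiting resource. For $d\ge5$ and large $n$, it contains all budgets up to $n^{4/d}\log n$.

\begin{hyp}\label{hyp:n}
We have $n\ge C_0\ell\log^2(2\ell)$, where $C_0$ is a sufficiently large universal constant.
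\end{hyp}

\begin{thm}\label{thm:constant}
Let $d\ge5$, let $\Lambda$ be the constant schedule of length $\ell$ and value $\lambda$, and set
\[
E(\lambda,\ell)=\min\Big\{1,\ \lambda\log\Big(e+\frac1\lambda\Big)+\frac1{\lambda\ell}\Big\}.
\]
Under Assumption~\ref{hyp:n}, we have $E(\lambda,\ell)\lesssim\cR_n(\Lambda)\lesssim_dn^{-2/d}+E(\lambda,\ell)$.
\end{thm}

The upper bound is \eqref{eq:BFHL} combined with the trivial bound $4$. The lower bound is proved in Section~\ref{app:constant}. The minimum of $E(\lambda,\ell)$ over $\lambda$ is of order $\sqrt{\log(2\ell)/\ell}$. Our main result, proved in Section~\ref{app:value}, is that no schedule does substantially better.

\begin{thm}\label{thm:main}
Let $d\ge6$. Under Assumption~\ref{hyp:n}, every schedule $\Lambda$ of length $\ell$ satisfies
\[
\cR_n(\Lambda)\gtrsim\ell^{-1/2}.
\]
\end{thm}

\begin{cor}\label{cor:budget}
Let $d\ge6$. There are constants $C_d\ge1$ and $\varepsilon_0>0$ such that the following holds for $C_dn^{-2/d}\le\varepsilon\le\varepsilon_0$. The shortest constant schedule with $\cR_n(\Lambda)\le\varepsilon$ has length $\asymp_d\varepsilon^{-2}\log(1/\varepsilon)$, and every schedule with $\cR_n(\Lambda)\le\varepsilon$ has length $\gtrsim\varepsilon^{-2}$. For $\varepsilon=C_dn^{-2/d}$, these two quantities are of order $n^{4/d}\log n$ and $n^{4/d}$.
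\end{cor}

\begin{proof}
Sufficiency follows from the upper bound of Theorem~\ref{thm:constant}, which holds for every $\ell$, by taking $\lambda\asymp_d\varepsilon/\log(1/\varepsilon)$. Under Assumption~\ref{hyp:n}, necessity follows from the two lower bounds. If the assumption fails, then $\ell\log^2(2\ell)\gtrsim n\ge\varepsilon^{-3}$, which is stronger.
\end{proof}

For the gradient method, a single model defeats all schedules at once.

\begin{thm}\label{thm:gradient}
Let $d\ge5$ and $\ell\ge1$. There is a model with two classes in which the excess risk of every $\theta\in[0,1]$ is $\gtrsim\theta\ell^{-1/2}$, and in which the following holds under Assumption~\ref{hyp:n}. With probability at least $3/4$,
\[
G_\Lambda(\theta)<0\quad\text{and}\quad G^S_\Lambda(\theta)<0
\]
for all $\theta\in[0,1]$ and all schedules $\Lambda$ of length at most $\ell$.
\end{thm}

The proof is in Section~\ref{app:gradient}. On this event, a descent started at $\theta=1/2$ moves in the wrong direction at every step. Its excess risk stays $\gtrsim\ell^{-1/2}$, whatever the step sizes and the number of steps. The schedule may depend on the data and may change from one step to the next.

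\begin{rem}\label{rem:variants}
Theorem~\ref{thm:gradient} remains true when the iterations start from $\varphi=0$ and update $\psi$ first, as in Algorithm~1 of \cite{BFHL}. The inequality $G_\Lambda<0$ also holds along a warm-started descent, where gradient steps on $\theta$ are interleaved with the iterations of one schedule of length at most $\ell$. Both facts are checked in Section~\ref{app:gradient}.
\end{rem}

\section{A transport problem on which annealing fails}\label{sec:curve}

We need a curve along which the squared Euclidean distance behaves like a length. The following is an explicit instance of Assouad's construction.

\begin{lem}\label{lem:curve}
Let $\kappa=10^{-5}$. There is a curve $\gamma:[-1,1]\to\R^4$ with $\|\gamma\|\le1/2$ such that, for all $u$ and $v$,
\begin{equation}\label{eq:curve}
\kappa|u-v|\le\|\gamma(u)-\gamma(v)\|^2\le16|u-v|,\qquad\|\gamma(-u)-\gamma(-v)\|=\|\gamma(u)-\gamma(v)\| .
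\end{equation}
There is also a curve in $\R^5$ that satisfies \eqref{eq:curve} and $\|\gamma\|\equiv1/2$.
\end{lem}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$, and let
\[
\gamma(u)=\frac14\Big(\sum_{k=0,2,4,\dots}4^{-k}e^{i16^ku},\ \sum_{k=1,3,5,\dots}4^{-k}e^{i16^ku}\Big).
\]
Then $\|\gamma\|\le1/3$, and $\gamma(-u)$ is the complex conjugate of $\gamma(u)$.

Let $\tau=|u-v|>0$, and choose $k\ge0$ with $\pi16^{-k-1}<\tau\le\pi16^{-k}$. The increment of the $k$-th term has modulus
\[
T=2\cdot4^{-k}\sin(16^k\tau/2)\ge\max\{0.196\cdot4^{-k},\ (2/\pi)4^k\tau\}.
\]
In the same sum, the increments of the later terms add up to at most $\frac2{15}4^{-k}\le0.69\,T$. Those of the earlier terms add up to at most $\frac1{15}4^k\tau\le0.11\,T$. Hence $\|\gamma(u)-\gamma(v)\|^2\ge(T/20)^2\ge\kappa\tau$. Conversely,
\[
\|\gamma(u)-\gamma(v)\|\le\frac14\Big(\sum_{j\le k}4^j\tau+\sum_{j>k}2\cdot4^{-j}\Big)\le1.22\cdot4^{-k}\le\sqrt{8\tau}.
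\]
For the second curve, append the coordinate $\sqrt{1/4-\|\gamma\|^2}$, which is a $1$-Lipschitz function of $\gamma$.
\end{proof}

Fix either curve, an integer $M\ge1$, and $0<\eta\le1/10$. Let $x_i=\gamma(i/M)$ and $\cX=\{x_{-M},\dots,x_M\}$. The two ends of the curve are $\cX_\pm=\{x_i:\pm i\ge(1-\eta)M\}$. Our reference measure puts most of its mass on them:
\[
\rho=\eta\,\mathrm{Unif}(\cX)+(1-\eta)\,\mathrm{Unif}(\cX_-\cup\cX_+),\qquad\text{so that}\quad\frac\eta{3M}\le\rho(x_i)\le\frac1{\eta M}.
\]
For $0<\zeta\le\eta^2/24$, let $\cN$ be the convex set of probability measures $\mu$ on $\cX$ such that
\[
\max_j\Big|\sum_{i\le j}\big(\mu(x_i)-\rho(x_i)\big)\Big|\le\frac\zeta M .
\]
Any $\mu,\nu\in\cN$ satisfy
\begin{equation}\label{eq:N}
\Big|\frac{d\mu}{d\rho}-1\Big|\le\frac{6\zeta}\eta,\qquad\frac\eta{6M}\le\mu(x_i)\le\frac2{\eta M},\qquad\|\mu-\nu\|_1\le\frac\eta2 .
\end{equation}
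For a function $g$, write $\Delta g=g(x_M)-g(x_{-M})$.

\begin{prop}\label{prop:key}
There are universal constants $\eta,\zeta,c_0\in(0,1)$ such that the following holds for every $M$ and all $\mu,\nu\in\cN$. If a schedule has at most $c_0M^2$ terms smaller than $1/M$, then
\[
|\Delta\varphi_t|\le\kappa/8\quad\text{and}\quad|\Delta\psi_t|\le\kappa/8\qquad\text{for all }t.
\]
This remains true if iteration $t$ uses its own source measure $\mu^{(t)}\in\cN$, provided that $\sum_t\|\mu^{(t+1)}-\mu^{(t)}\|_1\le\eta/2$.
\end{prop}

The number of iterations with $\lambda_t\ge1/M$ is not restricted. The proof is given in Appendix~\ref{app:prop}. Outside that appendix, $\eta$, $\zeta$ and $c_0$ are fixed. We set
\begin{equation}\label{eq:alpha}
p=\frac\zeta{2M},\qquad\alpha_1=\rho,\qquad\alpha_2=\rho+p(\delta_{x_M}-\delta_{x_{-M}})\in\cN .
\end{equation}
The function $h(x_i)=\kappa i/M$ satisfies $h(x)-h(y)\le\|x-y\|^2$ on $\cX$, although $\Delta h=2\kappa$ for every $M$. This is Whitney's phenomenon. Using $h$ as a dual potential, we obtain
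\begin{equation}\label{eq:truecost}
W_0\big((1-\theta)\alpha_1+\theta\alpha_2,\rho\big)\ge2\kappa p\theta\qquad(0\le\theta\le1).
\end{equation}

\begin{cor}\label{cor:dual}
Take $\mu=\alpha_2$ and $\nu=\rho$, which have $2M+1$ atoms in $\R^4$. For every schedule of length at most $c_0M^2$ and every $t$,
\[
W_0(\mu,\nu)-D_0(\psi_t)\gtrsim1/M .
\]
\end{cor}

\begin{proof}
By \eqref{eq:diagonal} and Proposition~\ref{prop:key}, $D_0(\psi_t)\le\kappa p/8$. Compare with \eqref{eq:truecost}.
\end{proof}

Thus an $\varepsilon$-optimal potential requires order $\varepsilon^{-2}$ iterations under every schedule. This matches the bound of \cite{DGK} for constant schedules up to a logarithm.

\begin{rem}
Informally, the mechanism is as follows. For $\lambda\ge1/M$, the entropic plan exchanges mass between neighboring points. The curve then carries the excess mass $p$ from one end to the other with almost no difference of potential, so these iterations find nothing to correct. For $\lambda=0$, each of the $2M$ links costs about $1/M$, and the optimal potential differs by a constant between the two ends. This difference must be built up while $\lambda<1/M$, at a speed of about $\lambda p\le M^{-2}$ per iteration.
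\end{rem}

\section{Conclusion and discussion}\label{sec:conclusion}

We have shown that the iteration budget proposed in \cite{BFHL} is optimal up to a logarithmic factor, under the same assumption of compact supports. Neither tuning the regularization parameter nor lowering it along the iterations changes the exponent $4/d$. The obstruction is geometric: it comes from two populations that are connected at every positive level of smoothing above the target accuracy, but between which transport is expensive.

These are worst-case results. The hard models depend on the budget and are misspecified, so they do not contradict the efficiency of $\varepsilon$-scaling on regular data. They also fall outside the smoothness assumptions under which \cite{BFHL} obtain a smaller budget for the Sinkhorn divergence. Several questions remain open. We do not know whether annealing removes the logarithm in Corollary~\ref{cor:budget}, or whether Theorem~\ref{thm:main} holds for $d=5$. Our proof also does not cover non-monotone schedules, or modified updates such as over-relaxation and the correction proposed in \cite{Chizat}.

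\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{A model on two points}

For $0<s\le1$, let $T(s)=\sum_{t:\lambda_t<s}\lambda_t$.

\begin{lem}\label{lem:two}
Suppose that Assumption~\ref{hyp:n} holds.
\begin{itemize}
\item[(i)] There is a universal constant $c_1>0$ such that $T(s)\le s$ implies $\cR_n(\Lambda)\ge c_1s$.
\item[(ii)] Suppose that $\Lambda$ is constant with value $\lambda$, and let $q=10^{-3}/(1+2\lambda\ell)$. If $\lambda\le q/10$, then $\cR_n(\Lambda)\ge q/8$.
\end{itemize}
\end{lem}

\begin{proof}
Take two points $y_+=-y_-$ with $\|y_+-y_-\|^2=s$, and let $\beta$ be uniform on them. For $0<q\le1/8$, consider the model
\[
\mu_1=\beta^{[qs/2]},\qquad\mu_2=\beta+q(\delta_{y_+}-\delta_{y_-}),\qquad\nu=\beta .
\]
The excess risk of $\theta$ is $\theta qs/2$. By Section~\ref{sec:lift}, the computed loss is $(1-\theta)qs/2+V(\theta)$. Here $V(\theta)=W_\Lambda(\alpha,\hat\nu)$, and $\alpha$ is the projection of $\hat\mu_\theta$ on the hyperplane.

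Suppose that $n\ge2/q^2$. By Chebyshev's inequality, with probability at least $1/2$, the weights of $\alpha$ and $\hat\nu$ lie in $[\frac12-2q,\frac12+2q]$ for every $\theta$. It suffices to show that $\osc V\le qs/4$ on this event. Indeed, this forces $\hat\theta_\Lambda\ge1/2$, and so $\cR_n(\Lambda)\ge qs/8$.

On this event, the logarithm of the ratio of the two weights is at most $9q$. We apply \eqref{eq:birkhoff} with $\bar\psi=0$ and $\rho=\beta$. An update with $\lambda_t\ge s$ turns an oscillation $o$ into at most $o/2+9qs/2$. Any other update increases the oscillation by at most $9q\lambda_t$. The schedule is non-increasing, so on $\{y_-,y_+\}$ we get
\begin{equation}\label{eq:twoosc}
\osc\psi_t\le9q\big(s+2T(s)\big)\qquad\text{for all }t .
\end{equation}

(i) In this case $\osc\psi_t\le27qs$. Take $q\le1/54$ and write $\lambda=\lambda_\ell$. Consider $\psi(y_\pm)=\pm v/2$ with $|v|\le27qs$. Let $\xi=\log(\hat\nu(y_+)/\hat\nu(y_-))$ and $\sigma(x)=1/(1+e^{-x})$. A direct computation gives
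\[
\partial_vD_\lambda(\psi)=\hat\nu(y_+)-\alpha(y_+)+\alpha(y_+)Q_+-\alpha(y_-)Q_-,\qquad Q_\pm=\sigma\Big(-\frac{s\pm v}\lambda\mp\xi\Big).
\]
Since $\sigma'(x)\le e^x$, we have
\[
|Q_+-Q_-|\le2\big(|v|/\lambda+|\xi|\big)e^{-s/(2\lambda)+|\xi|}\lesssim q .
\]
Hence $|\partial_vD_\lambda(\psi)|\lesssim q$ and $|D_\lambda(\psi)-D_\lambda(0)|\lesssim q^2s$. By \eqref{eq:ascent}, $V(\theta)$ lies between $D_\lambda(\psi_{\ell-1})$ and $D_\lambda(\psi_\ell)$, so that $|V(\theta)-D_\lambda(0)|\lesssim q^2s$. Moreover, \eqref{eq:birkhoff} gives $\osc0^{c,\lambda}_{\hat\nu}\le9qs/2$, so $D_\lambda(0)$ varies by at most $18q^2s$ with $\theta$. Therefore $\osc V\lesssim q^2s$, and we conclude by taking for $q$ a small universal constant.

(ii) The hypothesis implies $q(1+q\ell/5)\ge10^{-3}$. Hence $q\gtrsim\ell^{-1/2}$, and $n\ge2/q^2$ by Assumption~\ref{hyp:n}. Take $s=1$. Then \eqref{eq:twoosc} gives $\osc\psi_\ell\le0.009$. Since the schedule is constant, \eqref{eq:ascent} and \eqref{eq:diagonal} give
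\[
0\le D_\lambda(0)\le V(\theta)\le\lambda\log4+4q\cdot0.009\le q/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

Let $\lambda'=\min\{\lambda,1\}$, and let $\beta$ be the uniform measure on a circle of radius $1/2$ centered at the origin. Set
\[
\bar U=\iint e^{-\|x-y\|^2/\lambda'}d\beta(x)\,d\beta(y),\qquad b=\frac{\lambda'}2\log\frac1{\bar U}.
\]
We have $\bar U\lesssim\sqrt{\lambda'}$. Also, $\bar U$ is at most its value at $\lambda'=1$, which is smaller than $1$. Hence $b\gtrsim\lambda'\log(e+1/\lambda')$. By Jensen's inequality, $b\le1/4$.

Consider the model $\mu_1=\beta^{[1/4-b]}$, $\mu_2=\delta_0$, $\nu=\beta$. There is a coupling that sends every source point to a nearest target point, so $W_0(\mu_\theta,\nu)=\frac14-(1-\theta)b$.

Let $U$ be the analogue of $\bar U$ for $\hat\nu$ and the projection of $\hat\mu_1$, so that $\E U=\bar U$. By \eqref{eq:ascent} and Jensen's inequality,
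\[
W_\Lambda(\hat\mu_\theta,\hat\nu)\ge D_\lambda(0)\ge D_{\lambda'}(0)\ge\frac14+(1-\theta)\Big(\lambda'\log\frac1U-b\Big).
\]
On the other hand, $W_\Lambda(\delta_0,\hat\nu)=1/4$. By Markov's inequality, the event $U<\bar U^{1/2}$ has probability at least $1-\bar U^{1/2}\gtrsim1$. On this event $\hat\theta_\Lambda=1$, and the excess risk equals $b$. Thus
\[
\cR_n(\Lambda)\gtrsim\min\{1,\lambda\log(e+1/\lambda)\}.
\]
With $q$ as in Lemma~\ref{lem:two}(ii), this gives $\cR_n(\Lambda)\gtrsim q$ when $\lambda>q/10$. The lemma gives the same bound when $\lambda\le q/10$. Since $q\asymp\min\{1,1/(\lambda\ell)\}$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

Let $M=\lceil\sqrt{\ell/c_0}\rceil$, so that Proposition~\ref{prop:key} applies to every schedule of length at most $\ell$. With the notation \eqref{eq:alpha}, we have $p\asymp\ell^{-1/2}$. We use the curve in $\R^4$ and the model
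\begin{equation}\label{eq:modelI}
\mu_1=\alpha_1^{[1/4+\kappa p]},\qquad\mu_2=\alpha_2^{[1/4]},\qquad\nu=\rho .
\end{equation}
By \eqref{eq:truecost}, the excess risk of $\theta$ is at least $\kappa p\theta$.

\paragraph{Sampling error.}
Let $\hat\alpha_1$ and $\hat\alpha_2$ be the projected empirical measures, and let $\hat\alpha(\theta)=(1-\theta)\hat\alpha_1+\theta\hat\alpha_2$. Let $\Omega$ be the event that $\hat\alpha_1,\hat\alpha_2,\hat\nu$ belong to $\cN$, and that each of them integrates every $4$-Lipschitz function within $\kappa p/25$ of its population value. We claim that $\mathbb P(\Omega)\ge3/4$.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function deviates by more than $p$ with probability at most $2e^{-2np^2}$. This controls membership in $\cN$. For the Lipschitz functions we use Dudley's argument \cite{Dudley}, and split $\cX$ repeatedly into halves of consecutive points. Level $j$ has at most $2^j$ pieces, each of diameter $\lesssim2^{-j/2}$ by \eqref{eq:curve}. The expected errors on their masses sum to at most $\sqrt{2^j/n}$. Summing over the levels, the expected supremum is $\lesssim\log(2M)/\sqrt n$. The claim now follows from Markov's inequality and Assumption~\ref{hyp:n}.

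On $\Omega$, every $4$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:test}
\max\Big\{\Big|\int g\,d(\hat\alpha_2-\hat\alpha_1)\Big|,\ \Big|\int g\,d(\hat\alpha_2-\hat\nu)\Big|\Big\}\le p|\Delta g|+\frac{2\kappa p}{25}.
\end{equation}

\paragraph{Sign of the gradients.}
We work on $\Omega$. By Section~\ref{sec:lift}, inequality \eqref{eq:test}, and Proposition~\ref{prop:key} applied to $(\hat\alpha(\theta),\hat\nu)$,
\[
G_\Lambda(\theta)\le-\kappa p+\Big(\frac18+\frac2{25}\Big)\kappa p\le-\frac34\kappa p .
\]
The two components of \eqref{eq:modelI} lie in parallel hyperplanes at a distance $\omega\le\kappa p$. The cost of the problem $(\hat\mu_\theta,\hat\mu_\theta)$ is therefore within $\omega^2$ of the projected cost. This has two consequences for $\varphi'_t$ and $\psi'_t$. Their values at the two lifts of a point differ by at most $\omega^2$. By induction, they are also uniformly within $2\ell\omega^2\le\kappa^2/2$ of the iterates for $(\hat\alpha(\theta),\hat\alpha(\theta))$. Proposition~\ref{prop:key} and \eqref{eq:test} then give
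\[
|G^S_\Lambda(\theta)-G_\Lambda(\theta)|\le\omega^2+p\Big(\frac\kappa8+\kappa^2\Big)+\frac{2\kappa p}{25}\le\frac{\kappa p}4 ,
\]
so that $G^S_\Lambda(\theta)\le-\kappa p/2$.\qed

\paragraph{Proof of Remark~\ref{rem:variants}.}
Starting from $\varphi=0$ amounts to starting the projected problem from a source potential with values in $[-\frac14-\kappa p,-\frac14]$. By \eqref{eq:birkhoff}, this changes each difference $\Delta$ by at most $\kappa p$ compared with a start from $0$. We then apply Proposition~\ref{prop:key} with the two measures exchanged.

For the warm start, we argue by induction. As long as all previous gradients are negative, $\theta$ is non-decreasing. The total variation of the projected source measures is then at most $\|\hat\alpha_2-\hat\alpha_1\|_1\le\eta/2$. By the last part of Proposition~\ref{prop:key}, the next gradient is negative too.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:value}

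Proposition~\ref{prop:key} shows that the loss at $\alpha_2$ is underestimated. This could be harmless if the loss at $\alpha_1$ were underestimated by the same amount. To exclude this possibility we compare with a Dirac mass, whose loss is computed exactly.

We keep the notation of Section~\ref{app:gradient}, but use the curve on the sphere of radius $1/2$ in $\R^5$. The cost between the origin and every point of $\cX$ is then $1/4$. Suppose that $\cR_n(\Lambda)\le\varepsilon$, where $\varepsilon=c/M$ and $c$ is a small universal constant. The constant $c$ is chosen last, and no other constant depends on it. We derive a contradiction.

Let $s_0=2\varepsilon/c_1\le1/M$. Lemma~\ref{lem:two}(i) implies
\begin{equation}\label{eq:gradual}
T(s)>s\quad\text{for all }s\in[s_0,1],\qquad\text{and in particular}\quad\lambda_\ell<s_0 .
\end{equation}

\paragraph{Step 1: the loss near the Dirac mass.}
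We show that there are universal constants $m_0\in(0,1)$ and $C_1$ such that, for $0\le m\le m_0$ and $\alpha,\beta\in\cN$,
\begin{equation}\label{eq:dirac}
W_\Lambda\big((1-m)\delta_0+m\alpha^{[1/4]},\beta\big)\ge\frac14+m\lambda_\ell\log M-C_1\varepsilon .
\end{equation}
Let $k_\lambda(x,y)=e^{-\|x-y\|^2/\lambda}$. By \eqref{eq:curve} and \eqref{eq:N}, uniformly over $x\in\cX$ and $\beta\in\cN$,
\begin{equation}\label{eq:kernel}
\int k_\lambda(x,y)\,d\beta(y)\asymp\min\{1,\lambda+1/M\}.
\end{equation}
Subtract $1/4$ from all costs, and let $o_t$ be the oscillation of $\psi_t$ on $\cX$. With $\lambda=\lambda_t$, the update reads
\[
e^{-\psi_t(y)/\lambda}=(1-m)e^{\varphi_t(0)/\lambda}+m\int e^{\varphi_t(x)/\lambda}k_\lambda(x,y)\,d\alpha(x).
\]
The first term does not depend on $y$. We have $\varphi_t(0)\ge-\max_\cX\psi_{t-1}$ and $\varphi_t(x)\le-\min_\cX\psi_{t-1}-\lambda\log\int k_\lambda(x,\cdot)\,d\beta$. So \eqref{eq:kernel} gives, for a universal constant $C_2$,
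\[
e^{o_t/\lambda}\le1+\frac{C_2m}{1-m}e^{o_{t-1}/\lambda}.
\]
Choose $m_0$ with $2C_2m_0/(1-m_0)\le e^{-4}$. Since also $o_t\le4$, we get $o_t\le\max\{\min\{4,\lambda_t\},\,o_{t-1}-4\lambda_t\}$. Therefore $o_{\ell-1}$ is at most the largest of $0$ and the numbers
\[
\min\{4,\lambda_t\}-4\sum_{t<u<\ell}\lambda_u\qquad(1\le t<\ell).
\]
If $\lambda_t<s_0$, this number is less than $s_0$. Otherwise it is at most $4\lambda_\ell$, by \eqref{eq:gradual} with $s=\min\{1,\lambda_t\}$. Hence $o_{\ell-1}\le4s_0$.

By \eqref{eq:ascent}, the output is at least $D_{\lambda_\ell}(0)-4s_0$. Since $\lambda_\ell<s_0\le1/M$, inequality \eqref{eq:dirac} follows from \eqref{eq:kernel}.

\paragraph{Step 2: the entropic term.}
We show that $\tau=\lambda_\ell\log M$ satisfies $\tau\lesssim\varepsilon$. Note that $\tau\le1/2$. Consider the model
\[
\mu_1=\delta_0,\qquad\mu_2=\Big(1-\frac{m_0}2\Big)\delta_0+\frac{m_0}2\rho^{[1/4-\tau/2]},\qquad\nu=\rho .
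\]
Sending each point to a nearest target point shows that the excess risk of $\theta$ is $(1-\theta)m_0\tau/4$.

By Assumption~\ref{hyp:n} and the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities, the following holds with probability at least $1/2$. The part of $\hat\mu_2$ outside the origin has mass in $[m_0/4,m_0]$, and both its normalized projection and $\hat\nu$ belong to $\cN$. On this event, \eqref{eq:dirac} shows that the loss at $\theta$ is at least $\frac14+\theta m_0\tau/8-C_1\varepsilon$. The loss at $0$ equals $\frac14$. Hence $\hat\theta_\Lambda m_0\tau/8\le C_1\varepsilon$, and the excess risk is at least $m_0\tau/4-2C_1\varepsilon$. Its expectation is at most $\varepsilon$, so $\tau\lesssim\varepsilon$.

\paragraph{Step 3: two models.}
Let $V(\theta)=W_\Lambda(\hat\alpha(\theta),\hat\nu)$. On $\Omega$, by \eqref{eq:ascent}, \eqref{eq:diagonal}, \eqref{eq:test} and Proposition~\ref{prop:key},
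\[
V(1)\le\lambda_\ell\log\frac{6M}\eta+\Big(\frac18+\frac2{25}\Big)\kappa p\le\frac{\kappa p}4 .
\]
The last inequality holds for small $c$, by Step~2 and \eqref{eq:gradual}. Let $B$ be the event that $\min_\theta V(\theta)<-\kappa p/4$.

On $\Omega\setminus B$, consider the model \eqref{eq:modelI}. Its loss is $\frac14+(1-\theta)\kappa p+V(\theta)$. Comparing with $\theta=1$ gives $\hat\theta_\Lambda\ge1/2$, so the excess risk is at least $\kappa p/2$.

On $\Omega\cap B$, consider instead the model with three classes
\[
\mu_1=\alpha_1^{[1/4+\kappa p/8]},\qquad\mu_2=\alpha_2^{[1/4+\kappa p/8]},\qquad\mu_3=\delta_0,\qquad\nu=\rho ,
\]
realized with the same projected samples. Write $m=\theta_1+\theta_2$. The true cost is at least $\frac14+m\kappa p/8$, with equality at $m=0$. By the definition of $B$, the computed loss is less than $\frac14-\kappa p/8$ at some point with $m=1$. By \eqref{eq:dirac}, it is at least $\frac14-C_1\varepsilon$ wherever $m\le m_0$. For small $c$, the minimizer therefore has $m>m_0$, and its excess risk is at least $m_0\kappa p/8$.

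One of these two events has probability at least $3/8$. Hence $\cR_n(\Lambda)\ge3m_0\kappa p/64$, which exceeds $\varepsilon$ for small $c$. This contradiction shows that $\cR_n(\Lambda)>c/M\gtrsim\ell^{-1/2}$.\qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:prop}

We compare the iterates with the potential of the entropic transport from $\nu$ to itself, using Lemma~\ref{lem:step}. In this appendix, all functions are restricted to $\cX$. The parameter $\eta\le1/10$ is left free, and the constants hidden in $\lesssim$ do not depend on it. We choose $\lambda_*$, then $\zeta$, then $c_0$, as functions of $\eta$. We prove that $|\Delta\varphi_t|+|\Delta\psi_t|\lesssim\sqrt\eta$, which gives the proposition for $\eta$ small enough.

\subsection{Preliminary estimates}

The sets $\cX_\pm$ have diameter at most $4\sqrt\eta$ and $\nu$-mass at least $1/5$. The rest of $\cX$ has $\nu$-mass at most $2\eta$. Therefore, for every $8$-Lipschitz function $g$,
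\begin{align}
&|\Delta g|\lesssim\inf_{a\in\R}\|g-a\|_{L^1(\nu)}+\sqrt\eta,\label{eq:ends}\\
&\Var_\nu(g)\lesssim\eta\qquad\text{if }g(x_{-i})=g(x_i)\text{ for all }i.\label{eq:even}
\end{align}

Let $H(\lambda)=8+\log\big(96/(\eta\lambda^2)\big)$, and choose $\lambda_*\in(0,1]$ such that $\int_0^{\lambda_*}H\le\eta$. Let $f_\lambda$ be the unique solution of $f=f^{c,\lambda}_\nu$, that is, the symmetric optimal potential for $W_\lambda(\nu,\nu)$ (see \cite{Feydy}).

\begin{lem}\label{lem:entropy}
Let $\mu,\nu\in\cN$ and $0<\lambda\le\lambda_*$, and let $\psi$ be $4$-Lipschitz with $\osc\psi\le4$. Then:
\begin{itemize}
\item[(i)] $0\le\partial_\lambda\psi^{c,\lambda}_\nu\le H(\lambda)$;
\item[(ii)] $\psi^{c,\lambda}_\nu+\psi\le\eta$ and $D_\lambda(\psi)\le2\eta$;
\item[(iii)] $|f_\lambda|\le\eta/2$ and $\|\partial_\lambda f_\lambda\|_{L^2(\nu)}\le H(\lambda)$.
\end{itemize}
\end{lem}

\begin{proof}
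The minimizer in \eqref{eq:ctransform} has density $q(x,y)=e^{(\psi^{c,\lambda}_\nu(x)+\psi(y)-\|x-y\|^2)/\lambda}$ with respect to $\nu$. The function $\log q(x,\cdot)$ is $(8/\lambda)$-Lipschitz. By \eqref{eq:curve} and \eqref{eq:N}, a ball of radius $\lambda$ centered in $\cX$ has $\nu$-mass at least $\eta\lambda^2/96$. Since $q(x,\cdot)$ integrates to one, $\log q\le H(\lambda)$. This proves (i), because the derivative equals $\int q\log q\,d\nu$.

Taking $y=x$ gives $\psi^{c,\lambda}_\nu+\psi\le\lambda H(\lambda)\le\eta$. It follows that $D_\lambda(\psi)\le\eta+2\|\mu-\nu\|_1\le2\eta$, which proves (ii).

By (ii) we have $f_\lambda\le\eta/2$, and then $f_\lambda=(f_\lambda)^{c,\lambda}_\nu\ge-\eta/2$. Let $P$ be the operator on $L^2(\nu)$ whose kernel is the density $q$ associated with $\psi=f_\lambda$. It is symmetric and positive semi-definite, because the Gaussian kernel is. By the implicit function theorem, $f_\lambda$ is continuously differentiable in $\lambda$, and
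\[
(I+P)\,\partial_\lambda f_\lambda=\int q(\cdot,y)\log q(\cdot,y)\,d\nu(y).
\]
Since $(I+P)^{-1}$ has norm at most one, (iii) follows.
\end{proof}

\subsection{The semi-dual objective near the symmetric potential}

\begin{lem}\label{lem:static}
Let $\mu,\nu\in\cN$, $0<\lambda\le\lambda_*$ and $\osc\psi\le4$. If $\zeta$ is small enough in terms of $\eta$, the following holds.
\begin{itemize}
\item[(i)] If $\lambda<1/M$, then $D_\lambda(\psi)-D_\lambda(f_\lambda)\le C_\eta/M$, where $C_\eta\ge1$ depends only on $\eta$.
\item[(ii)] If $\lambda\ge1/M$ and $\Var_\nu(\psi-f_\lambda)\ge\eta$, then $D_\lambda(\psi)\le D_\lambda(f_\lambda)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $f=f_\lambda$ and $a=e^{f/\lambda}$. Let $w$ be $\psi-f$ minus its $\nu$-mean, so that $|w|\le5$. The measure $\pi^0=a(x)a(y)e^{-\|x-y\|^2/\lambda}\,\nu\otimes\nu$ is symmetric, and both its marginals equal $\nu$.

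Let $\pi$ be any probability measure on $\cX^2$ with marginals $\mu$ and $\nu'$. We insert its conditional laws in \eqref{eq:ctransform}. Using $\KL(\pi|\mu\otimes\nu)\le\KL(\pi|\nu\otimes\nu)$ and $D_\lambda(f)=\int f\,d(\mu+\nu)$, we obtain
\begin{equation}\label{eq:primal}
D_\lambda(\psi)-D_\lambda(f)\le\lambda\KL(\pi|\pi^0)+\int w\,d(\nu-\nu').
\end{equation}
In each case we will choose $\pi$ close to $\pi^0$, so we first bound $\pi^0$ from below.

Let $b=\lceil\lambda M\rceil$. Split $\cX$ into consecutive blocks $I_1,\dots,I_J$, each with between $b$ and $2b-1$ points. Then $\nu(I_j)\asymp_\eta b/M$, and $\|x-y\|^2\le32\lambda$ inside a block. Since $\pi^0(I_j\times I_j)\le\nu(I_j)$, we get $\int_{I_j}a\,d\nu\lesssim_\eta\sqrt{b/M}$. For $x\in I_j$, the lower bound in \eqref{eq:curve} then gives
\begin{equation}\label{eq:scaling}
\frac1{a(x)}=\int e^{-\|x-y\|^2/\lambda}a(y)\,d\nu(y)\le\sum_ke^{-\kappa(|k-j|-1)}\int_{I_k}a\,d\nu\lesssim_\eta\sqrt{\frac bM}.
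\end{equation}

(i) Here $b=1$. Take $\nu'=\nu$, and let $\pi$ be the monotone coupling of the indices. The two distribution functions differ by at most $2\zeta/M$, which is less than the mass of any atom. So $\pi$ only charges pairs $(x_i,x_j)$ with $|i-j|\le1$. On such a pair, $\pi\lesssim_\eta1/M$, while \eqref{eq:scaling} gives $\pi^0\gtrsim_\eta M^{-1}e^{-16/(M\lambda)}$. Hence $\lambda\KL(\pi|\pi^0)\lesssim_\eta1/M$, and \eqref{eq:primal} gives the claim.

(ii) Here $b/M\asymp\lambda$. Take $\nu'=(1+\zeta\lambda w)\nu$. Let $\sigma$ be either $\mu-\nu$ or $\nu'-\nu$, and let $S_j=\sigma(I_1\cup\dots\cup I_j)$. In both cases,
\[
S_0=S_J=0,\qquad|S_j|\le5\zeta\lambda,\qquad|d\sigma/d\nu|\lesssim_\eta\zeta .
\]
With $\nu_j=\nu(\cdot\,|\,I_j)$ and $\nu_0=0$, define
\[
\Xi(\sigma)=\sum_{j=1}^J\big(\sigma|_{I_j}+S_{j-1}\nu_{j-1}-S_j\nu_j\big)\otimes\nu_j .
\]
Each bracket has total mass zero, so the second marginal of $\Xi(\sigma)$ vanishes. Its first marginal telescopes to $\sigma$.

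The measure $\Xi(\sigma)$ is carried by pairs of points in equal or adjacent blocks, and its density with respect to $\nu\otimes\nu$ is $\lesssim_\eta\zeta/\lambda$ in absolute value. On such pairs $\|x-y\|^2\le128\lambda$, so by \eqref{eq:scaling} the density of $\pi^0$ is $\gtrsim_\eta1/\lambda$. Now set
\[
\pi=\pi^0+\Xi(\mu-\nu)+\Xi(\nu'-\nu)^{\top},
\]
where $\top$ exchanges the two coordinates. Then $|d\pi/d\pi^0-1|\le C'_\eta\zeta$ for a constant $C'_\eta$ depending only on $\eta$. For small $\zeta$, the measure $\pi$ is therefore a coupling of $\mu$ and $\nu'$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence in \eqref{eq:primal}, we find
\[
D_\lambda(\psi)-D_\lambda(f)\le\lambda\big((C'_\eta\zeta)^2-\zeta\Var_\nu(w)\big).
\]
This is non-positive as soon as $\zeta\le\eta/(C'_\eta)^2$.
\end{proof}

\subsection{Control of the iterates}

Let $D^t$ be the semi-dual objective for $(\mu^{(t)},\nu)$ with parameter $\lambda_t$, and let $t_0$ be the number of terms larger than $\lambda_*$. The schedule is non-increasing, so Lemma~\ref{lem:entropy}(i) gives
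\[
\sum_{t_0<t<\ell}|D^t(\psi_t)-D^{t+1}(\psi_t)|\le\int_0^{\lambda_*}H+2\sum_t\|\mu^{(t+1)}-\mu^{(t)}\|_1\le2\eta .
\]
Summing \eqref{eq:ascent} and using Lemma~\ref{lem:entropy}(ii), we deduce that for $t_0<u\le t\le\ell$,
\begin{equation}\label{eq:telescope}
\sum_{j=u}^\ell A_j\le4\eta-D^u(\psi_{u-1}),\qquad D^t(\psi_{t-1})\ge D^u(\psi_{u-1})-2\eta .
\end{equation}
Let $t_1\in\{t_0,\dots,\ell\}$ be the largest index such that $D^t(\psi_{t-1})<-\eta$ for all $t_0<t\le t_1$.

\paragraph{The iterations up to $t_1$.}
For $t_0<t\le t_1$, concavity gives
\[
\eta\le D^t(0)-D^t(\psi_{t-1})\le-\int\psi_{t-1}(1-r_t)\,d\nu\le2\|1-r_t\|_{L^1(\nu)}.
\]
By Pinsker's inequality, $A_t\ge\lambda_t\eta^2/8$. Since $D^u(\psi_{u-1})\ge-4$, it follows from \eqref{eq:telescope} that $\sum_{t_0<t\le t_1}\lambda_t\le40/\eta^2$.

Let $\bar\varphi_t,\bar\psi_t$ be the iterates for $(\rho,\rho)$ under the same schedule. By \eqref{eq:curve}, they are invariant under $x_i\mapsto x_{-i}$. By \eqref{eq:N}, the log-density of any element of $\cN$ with respect to $\rho$ has oscillation at most $\xi=24\zeta/\eta$.

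We apply \eqref{eq:birkhoff} with $s=4$ to the difference between the two runs. For $t\le t_0$, an update turns an oscillation $o$ into at most $\tanh(2/\lambda_*)\,o+2\xi$. For $t>t_0$, it increases the oscillation by at most $\lambda_t\xi$. Hence, for $t\le t_1$,
\[
\max\{\osc(\varphi_t-\bar\varphi_t),\ \osc(\psi_t-\bar\psi_t)\}\le\xi\Big(\frac2{1-\tanh(2/\lambda_*)}+\frac{80}{\eta^2}\Big).
\]
We choose $\zeta$ so small that this is at most $\eta$ and that Lemma~\ref{lem:static} applies. Then $|\Delta\varphi_t|\le\eta$ and $|\Delta\psi_t|\le\eta$ for $t\le t_1$. By \eqref{eq:even}, we also have $\Var_\nu(\psi_{t_1})\lesssim\eta$.

\paragraph{The iterations after $t_1$.}
Suppose that $t_1<\ell$. Then $D^{t_1+1}(\psi_{t_1})\ge-\eta$, and \eqref{eq:telescope} gives
\begin{equation}\label{eq:tail}
\sum_{t>t_1}A_t\le5\eta,\qquad D^t(\psi_{t-1})\ge-3\eta\quad(t>t_1).
\end{equation}
For $t>t_1$, let $v_t^-=\Var_\nu(\psi_{t-1}-f_{\lambda_t})$ and $v_t=\Var_\nu(\psi_t-f_{\lambda_t})$. By Lemma~\ref{lem:entropy}(iii) and the monotonicity of the schedule,
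\[
v^-_{t_1+1}\lesssim\eta,\qquad\sum_{t_1<t<\ell}|v^-_{t+1}-v_t|\lesssim\sum_{t_1<t<\ell}\|f_{\lambda_{t+1}}-f_{\lambda_t}\|_{L^2(\nu)}\le\eta .
\]
We claim that
\begin{equation}\label{eq:recursion}
\max\{v_t,7\eta\}\le\max\{v_t^-,7\eta\}+26A_t+\frac{2C_\eta}{M^2}\mathbf 1_{\{\lambda_t<1/M\}} .
\end{equation}
If $\lambda_t<1/M$ or $v_t^-\ge\eta$, this follows from Lemmas~\ref{lem:step} and~\ref{lem:static}. In the remaining case, Lemma~\ref{lem:entropy} gives $D^t(\psi_{t-1})-D^t(f_{\lambda_t})\le3\eta$, and Lemma~\ref{lem:step} gives $v_t\le7\eta+26A_t$. This proves the claim.

Take $c_0=\eta/C_\eta$. At most $c_0M^2$ terms of the schedule are smaller than $1/M$, so summing \eqref{eq:recursion} gives $v_t\lesssim\eta$ for all $t>t_1$. Thus $\Var_\nu(\psi_t)\lesssim\eta$, and \eqref{eq:ends} gives $|\Delta\psi_t|\lesssim\sqrt\eta$.

It remains to bound $\Delta\varphi_t$. By Lemma~\ref{lem:entropy}(ii), the function $g=\varphi_t+\psi_{t-1}$ is at most $\eta$. By \eqref{eq:tail},
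\[
\int g\,d\nu\ge D^t(\psi_{t-1})-2\|\mu^{(t)}-\nu\|_1\ge-4\eta .
\]
Hence $\|g-\eta\|_{L^1(\nu)}\le5\eta$, and \eqref{eq:ends} gives $|\Delta g|\lesssim\sqrt\eta$. Therefore $|\Delta\varphi_t|\le|\Delta g|+|\Delta\psi_{t-1}|\lesssim\sqrt\eta$, which completes the proof.\qed

\end{document}
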